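# Tensor Completion with Optimal Consensus Guarantees for Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit-consistent tensor completion of Nguyen and Uhlmann preserves a ranking of products when exactly the same users have rated them and those users are unanimous. We remove both requirements while retaining uniqueness, unit consistency, and fairness, for tensors of every dimension. Our deterministic algorithm places product $b$ above product $a$ whenever more than a fraction $1-1/D$ of the raters of $a$ have rated $b$ higher, where $D$ measures the local overlap of the ratings. No method can improve this quota. The algorithm also adapts optimally to its input. For sparsely sampled preferences of unknown rank $r$, with high probability it respects every majority of $h$ common raters exceeding $1-1/r+\sqrt{2\ln N/h}$, where $N$ is the size of the tensor. The first term is sharp, and so is the order of the second for fixed $r$. Finally, a randomized variant with linear additional cost places $b$ above $a$ with probability at least the fraction of the raters of $a$ who rated $b$ higher. This holds for every input and is also sharp.

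## 1 INTRODUCTION

A completion method used for recommendation should respect both the units in which ratings are expressed and the preferences they reveal. Nguyen and Uhlmann [1] formalized these requirements as **unit consistency (UC)** and **consensus ordering**, and showed that their **tensor completion algorithm (TCA)** satisfies both. Their central result [1, Theorem 3.9] concerns parallel slices of a fully supported positive tensor. If the slices have the same known positions and are strictly ordered in the same way at all of them, then TCA preserves that order at the absent positions.

One dissenting user voids this guarantee, as does one user who has rated only one of the products. Later work replaced scalings by shifts [2] and imposed unit consistency on blackbox methods [3], but the consensus theorem of [2] has the same two hypotheses. We know of no consensus theorem for UC completion that dispenses with them.

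Our first contribution is a UC algorithm that replaces both hypotheses by a single quota (Theorem 3.9). The quota is best possible for any completion method, and no method that is linear in the logarithms of the ratings can meet it (Theorem 5.1).

Our second contribution concerns sparse data, in which two products share only a small part of their raters. On each input, the same algorithm finds the lowest quota among common raters that can be enforced in addition (Theorem 5.2). For randomly sampled preferences of rank $r$, that quota is at most $1-1/r$, up to a sampling margin (Theorems 4.1 and 5.3).

Our third contribution is a randomized UC algorithm whose guarantee has no quota and applies to every pair of products (Theorems 4.2 and 5.4).

Several of our tools come from social choice, whose relevance to recommendation was noted by Pennock, Horvitz, and Giles [4]. For complete rankings of $D$ alternatives, the threshold $1-1/D$ for acyclicity is classical [5]. Quotas governed by dimension are due to Greenberg [6] and Caplin and Nalebuff [7], and tropical medians give equivariant consensus methods for complete vectors [8, 9]. Giving precedence to stronger majorities is Tideman's principle [10]. Our randomized results adapt random dictatorship and the additivity of coalition power [11, 12].

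For incomplete data, Okumura [13] studied which evaluation patterns permit the aggregation of rankings, and Allouah et al. [14] recover preferences that are unanimous up to affine changes of scale. What we add is a set of sharp guarantees that allow dissent and unequal sets of raters together, under unit consistency in all modes.

Section 2 gives two motivating examples. Section 3 develops the algorithm and proves the main theorem. Section 4 treats sparse data, randomization, complexity, and fairness, and Section 5 establishes optimality. Three longer proofs appear in the appendices.

## 2 RECOMMENDER SYSTEMS

TCA scales a tensor so that the known entries of each slice have product 1. In logarithms, these conditions are the normal equations for a least-squares fit by a sum of one-variable functions [1, Appendix C]. Consider the following ratings.

| | X | Y | Z |
|---|---|---|---|
| Alice | 4 | 5 | 5 |
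| Bob | – | 1 | 5 |
| Carol | – | – | 3 |

Everyone who has seen X has also seen Y and prefers it. However, the fitted values for Alice are $4$ for X and $5^{3/4}<4$ for Y. The fitted ratio is the same for all users, so TCA recommends X over Y to Carol.

Now suppose that X and Y have the same raters. Subtracting their normal equations shows that the predicted ratio is the geometric mean of the observed ratios. If seven users rate the pair $(4,5)$ and one rates it $(5,1)$, TCA again recommends X, because $(5/4)^7<5$.

We cannot simply follow every majority, since majorities can form cycles. Moreover, a UC method that respects majorities must respect those that appear under every change of units. The next section expresses all of these requirements as one system of inequalities.

## 3 UC CONSENSUS FRAMEWORK

### 3.1 Definitions

As in the consensus theorem of [1], scalings act on slices, that is, on subtensors of dimension $d-1$. We use the following notation.

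1. $A$ is a partially known positive tensor with extents $n_1,\dots,n_d$, where $d\ge2$, and $N=n_1\cdots n_d$. Its *pattern* $\sigma(A)$ is the set of known positions, on which we write $L=\ln A$.
2. An array $g$ is *separable* if $g(\alpha)=\sum_i g_i(\alpha_i)$. The entrywise product $Ae^g$ is then a *rescaling* of $A$. A completion method $F$ is UC if $F(Ae^g)=F(A)e^g$.
3. For a fixed mode $i$, slices are denoted $a,b\in[n_i]$. A *context* $u$ is a choice of the other $d-1$ indices, so $(u,a)$ is a position. When the slices of a matrix are products, the contexts are users.
4. $R(a)$ is the set of contexts $u$ for which $(u,a)$ is known. We put
$$R(a,b)=R(a)\cap R(b),\qquad W(a,b)=\{u\in R(a,b):A(u,b)>A(u,a)\}.$$
5. The pair $a,b$ is *open* in context $v$ if both $(v,a)$ and $(v,b)$ are absent.

*Definition 3.1 (Claims).* A *claim* in mode $i$ is a triple $e=(a,b,S)$, where $a\ne b$, the pair is open in some context, and $\emptyset\ne S\subseteq R(a,b)$. We regard it as an arc from $a$ to $b$ of weight
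$$\theta(e)=\min_{u\in S}\,[L(u,b)-L(u,a)].$$
It is *active* if $\theta(e)>0$. A completion $A'$ *honors* it if $A'(v,b)>A'(v,a)$ in every context $v$ in which the pair is open. A family of claims in one mode is *coherent* if it has no directed cycle of positive total weight.

Rescaling by $e^g$ has the effect
$$\theta(e)\longmapsto\theta(e)+g_i(b)-g_i(a).\tag{1}$$

*Definition 3.2 (Decisive Claims and Strength).* In the *overlap graph* of a mode, there is an arc $a\to b$ when $|R(a,b)|>|R(a)|/2$. Its strongly connected components are called *clusters*. For $u\in R(a)$, let $D(u,a)$ be the number of slices in the cluster of $a$ that are known in context $u$, or $2$ if this number is smaller. A claim $(a,b,S)$ is *decisive* if
$$\sum_{u\in R(a)\setminus S}D(u,a)<|R(a)|.\tag{2}$$
Fix a parameter $\gamma\ge0$. A decisive claim has *strength* $\infty$, and any other claim has strength
$$\frac{|S|}{h}-\frac{\gamma}{\sqrt h},\qquad h=|R(a,b)|.$$
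Let $\mathcal C_i(q)$ be the family of claims in mode $i$ whose strength exceeds $q$.

Strengths depend only on the pattern, and $\mathcal C_i(1)$ consists of the decisive claims. Since $D(u,a)\ge2$, every decisive claim follows an arc of the overlap graph.

### 3.2 Coherence and Potentials

**LEMMA 3.3.** *A family of claims is coherent if and only if no rescaling of $A$ makes all claims on one of its cycles active.*

PROOF. By (1), cycle weights are invariant under rescaling, and a cycle of active claims has positive weight. Conversely, suppose a simple cycle has length $\ell$ and weight $\omega>0$. We can choose $g_i$ successively along it so that every arc has weight $\omega/\ell$. □

**LEMMA 3.4.** *The decisive claims of each mode are coherent.*

PROOF. Suppose that some rescaling $B$ has a simple cycle of active decisive claims $(a_j,a_{j+1},S_j)$, indexed cyclically. All the $a_j$ lie in one cluster. For $u\in\bigcup_jR(a_j)$, let $\ell_u$ count the $j$ with $u\in R(a_j)$. Among these, choose $j(u)$ to maximize $B(u,a_j)$.

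If $u$ belonged to $S_{j(u)}$, then $B(u,a_{j(u)+1})$ would be known and larger than this maximum. Hence $u\in R(a_{j(u)})\setminus S_{j(u)}$. Also $D(u,a_{j(u)})\ge\ell_u$. Using (2), we obtain
$$\sum_j|R(a_j)|=\sum_u\ell_u\le\sum_j\sum_{u\in R(a_j)\setminus S_j}D(u,a_j)<\sum_j|R(a_j)|,$$
a contradiction. Lemma 3.3 completes the proof. □

A *potential* on a weighted digraph is a function $x$ with $x(b)-x(a)\ge\theta(e)$ for every arc $e$ from $a$ to $b$. Summing around a cycle shows that a potential rules out positive cycles. For the converse, we combine the standard longest-walk construction [15] with the midpoint rule familiar from Lipschitz extension.

**LEMMA 3.5.** *Let $y$ be a function on the vertices of a finite weighted digraph with no positive cycle. Allowing empty walks, define*
$$y^+(b)=\max_{a,\;P:a\leadsto b}\,[y(a)+\theta(P)],\qquad y^-(a)=\min_{b,\;P:a\leadsto b}\,[y(b)-\theta(P)],$$
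*where $\theta(P)$ is the weight of the walk $P$. Then $\Pi y=(y^++y^-)/2$ is a potential, and no potential is closer to $y$ in the maximum norm. If a function $g$ is added to $y$, and $g(b)-g(a)$ is added to the weight of each arc from $a$ to $b$, then $\Pi y$ increases by $g$.*

PROOF. The extrema are attained on paths. Extending a walk by one arc shows that $y^+$ and $y^-$ are potentials, so their average is one too.

Let $\lambda\ge0$ be the maximum of $y(a)+\theta(P)-y(b)$ over all walks $P:a\leadsto b$. Every potential has distance at least $\lambda/2$ from $y$. Both $y^+-y$ and $y-y^-$ take values in $[0,\lambda]$, so $\Pi y$ attains this bound. The last assertion follows by telescoping along walks. □

### 3.3 Consensus Completion Algorithm

---
**ALGORITHM 1:** Consensus completion algorithm (CCA)

**Input:** $A$ and $\gamma$. **Output:** $A'$.

- **Step 1: Canonical scaling.** As in TCA, find a separable array $y(\alpha)=\sum_i y_i(\alpha_i)$ minimizing $\sum_{\alpha\in\sigma(A)}(L(\alpha)-y(\alpha))^2$.
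- **Step 2: Consensus correction.** For each mode $i$, let $q_i(A)$ be the least $q\in[1/2,1]$ for which $\mathcal C_i(q)$ is coherent. Put $x_i=\Pi y_i$, using the arcs of $\mathcal C_i(q_i(A))$.
- **Step 3: Completion.** Keep the known entries. At each absent position, put $A'(\alpha)=\exp\sum_i x_i(\alpha_i)$.

---

The least value in Step 2 exists because $\mathcal C_i(1)$ is coherent and $\mathcal C_i(q)$ is a right-continuous step function of $q$. If every $y_i$ is already a potential, CCA returns the TCA completion.

### 3.4 Uniqueness and Full Support

*Definition 3.6.* A pattern is *determining* if every separable array that vanishes on it vanishes everywhere.

This is the familiar incidence-rank condition for rank-one completion; see [16, Lemma 2.5]. It follows from *full support* [1], which requires each absent position to be a corner of a $d$-dimensional box whose other corners are known. Indeed, a separable array has alternating sum zero on each two-dimensional face of a box.

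**THEOREM 3.7 (UNIQUENESS).** *On a determining pattern, the output of CCA does not depend on the choices in Step 1. On any other pattern, no UC method exists.*

PROOF. The least-squares fitted values on $\sigma(A)$ are unique. On a determining pattern they fix $y$, and hence fix the $y_i$ up to constants with sum zero. The map $\Pi$ commutes with adding constants, so $A'$ is unique.

Otherwise, some nonzero separable $g$ vanishes on the pattern. Then $Ae^g=A$, and unit consistency would force $F(A)=F(A)e^g$, which is impossible for a positive completion. □

### 3.5 Unit Consistency

**THEOREM 3.8 (UNIT CONSISTENCY).** *CCA is UC on every determining pattern.*

PROOF. Rescaling by $e^g$ allows us to replace each $y_i$ by $y_i+g_i$. It changes neither strengths nor cycle weights, so it preserves $q_i(A)$. By (1) and Lemma 3.5, each $x_i$ becomes $x_i+g_i$. □

### 3.6 Consensus Ordering Property

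**THEOREM 3.9 (CONSENSUS ORDERING).** *Let $A'$ be an output of CCA on an arbitrary positive tensor $A$. Let $a\ne b$ be slices of any mode $i$, with $w=|W(a,b)|$ and $h=|R(a,b)|\ge1$. Then $A'(v,b)>A'(v,a)$ in every context $v$ in which the pair is open, provided that either of the following holds:*

*(i) $\sum_{u\in R(a)\setminus W(a,b)}D(u,a)<|R(a)|$. In particular, with $D=\max_{u\in R(a)}D(u,a)$, it suffices that*
$$w>\left(1-\frac1D\right)|R(a)|.\tag{3}$$

*(ii) $w/h>q_i(A)+\gamma/\sqrt h$.*

PROOF. We may assume that the pair is open somewhere. Under either condition, $e=(a,b,W(a,b))$ is an active claim in $\mathcal C_i(q_i(A))$. Since $x_i$ is a potential,
$$\ln A'(v,b)-\ln A'(v,a)=x_i(b)-x_i(a)\ge\theta(e)>0.\tag{4}$$
Finally, (3) says that $D\,|R(a)\setminus W(a,b)|<|R(a)|$, which implies (i). □

The consensus property of [1] is the special case $W(a,b)=R(a)=R(b)$. Condition (3) allows dissent, allows some raters of $a$ not to have rated $b$, and allows $b$ to have any number of additional raters. If the cluster of $a$ has at most two slices, a simple majority of its raters suffices.

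## 4 APPLICATION TO RECOMMENDER SYSTEMS

### 4.1 Consensus Ordering for Low-Rank Preferences

Condition (ii) is useful when $q_i(A)$ is small. The next theorem bounds it for low-rank preferences, allowing unequal user activity, unequal product popularity, and dishonest ratings.

**THEOREM 4.1 (LOW-RANK CONSENSUS).** *Fix a mode $i$. Let $M$ be a positive tensor for which the matrix $(M(u,a))$ has rank at most $r$, where $r\ge2$. Assume the following:*

1. *Positions $(u,a)$ are known independently, with probabilities $\pi_up_a\le1/4$, where $\pi_u,p_a>0$.*
2. *$\mathbb E|R(a)|\ge32\ln N$ for every $a$.*
3. *$T$ is a fixed set of contexts with $\sum_{u\in T}\pi_u^2\le\eta\sum_u\pi_u^2$, where $0\le\eta<1$. Known entries of $A$ agree with $M$ outside $T$. Within $T$ they are arbitrary positive numbers, which may depend on the pattern.*

*If $\gamma=\sqrt{2\ln N}$, then with probability at least $1-2N^{-2}$,*
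$$q_i(A)\le1-\frac{1-\eta}{r}.$$
*If the entries outside $T$ are also multiplied by i.i.d. positive noise, independent of the pattern, the bound holds with $2r$ in place of $r$.*

The proof is in Appendix A. For honest, noiseless ratings, it follows that CCA simultaneously respects all comparisons with
$$\frac wh>1-\frac1r+\sqrt{\frac{2\ln N}{h}}.$$
The algorithm is not told $r$, $\eta$, or the sampling probabilities. No incoherence is assumed, and a typical user may have rated fewer than $r$ products. By contrast, the proof shows that with high probability no two slices of this mode have the same nonempty set of raters, so the consensus theorem of [1] applies to no pair.

### 4.2 Consensus Ordering without a Quota

Randomization gives a guarantee that is independent of both $D$ and $r$.

---
**ALGORITHM 2:** Randomized CCA

Use Steps 1 and 3 of Algorithm 1. In place of Step 2, do the following for each mode $i$.

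- Set $x_i=y_i$, with all slices unmarked.
- Visit the contexts that contain a known entry in uniformly random order. At context $u$, compute
$$\rho=\max\{L(u,b)-x_i(b):(u,b)\text{ known}\}.$$
Then, for each unmarked $a$ with $(u,a)$ known, set $x_i(a)=L(u,a)-\rho$ and mark $a$.

---

**THEOREM 4.2 (PROPORTIONAL CONSENSUS).** *For every $A$, every mode, and all slices $a\ne b$ with $R(a)\ne\emptyset$, Algorithm 2 satisfies*
$$\Pr\bigl[A'(v,b)>A'(v,a)\text{ wherever the pair is open}\bigr]\ge\frac{|W(a,b)|}{|R(a)|}.$$
*For each fixed choice of the visiting orders, its output is unique and UC on determining patterns.*

PROOF. Let $u$ be the first visited member of $R(a)$. After that visit, $x_i(a)=L(u,a)-\rho$. Every slice $b$ known in $u$ is then marked and satisfies $x_i(b)\ge L(u,b)-\rho$. These values never change again. Thus $x_i(b)>x_i(a)$ whenever $u\in W(a,b)$, and $u$ is uniform on $R(a)$.

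Suppose we rescale by $e^g$ and start from $y_i+g_i$. By induction over the visits, $\rho$ increases by $\sum_{j\ne i}g_j(u_j)$ and $x_i$ increases by $g_i$. This proves unit consistency. Taking the $g_i$ to be constants with sum zero proves uniqueness, as in Theorem 3.7. □

In particular, the consensus property of [1] holds for every choice of the orders.

### 4.3 Time Complexity

We count arithmetic operations and regard $d$ as fixed. Let $P_i$ be the sum, over contexts of mode $i$, of the squared number of known entries in the context.

**THEOREM 4.3 (TIME COMPLEXITY).** *On a determining pattern, the cost beyond Step 1 is $O(|\sigma(A)|)$ for Algorithm 2 and $O\bigl(\sum_i(P_i+n_i^3)\log(P_i+2)\bigr)$ for Algorithm 1. Each prediction then takes $O(1)$ time.*

PROOF. Every slice contains a known entry, so radix sorting groups the entries by context in linear time. Algorithm 2 then makes one pass per mode.

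For Algorithm 1, form the clusters and sort the differences $L(u,b)-L(u,a)$ for each pair in decreasing order. Any set $S$ extends to an initial segment of this list with the same weight and no smaller strength. It therefore suffices to consider at most $P_i$ claims, whose strengths are found from running sums. Binary search over these strengths finds $q_i(A)$. The Floyd–Warshall algorithm tests coherence and supplies the walk weights needed for $\Pi$. □

Step 2 may be skipped in any mode for which no guarantee is wanted.

### 4.4 Fairness and Robustness

Both algorithms retain the fairness property of [1, Theorem 4.5]: a user who rescales her ratings changes no prediction for anyone else. This is unit consistency for a rescaling of one slice. CCA also limits the effect of arbitrary changes to ratings.

**COROLLARY 4.4.** *Suppose that $(a,b,S)$ and $(b,a,S)$ are decisive. Whatever the ratings outside $S$, the ratio of $b$ to $a$ predicted by CCA, wherever the pair is open, lies between the smallest and largest ratios reported by members of $S$.*

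PROOF. Apply the potential inequality in (4) to both claims. □

For example, suppose three films with the same raters form a cluster. A coalition of fewer than one third of those raters cannot move a predicted ratio outside the range reported by the rest. Under TCA, a single rater with unrestricted positive ratings can move it to any value.

## 5 CONSIDERATIONS ON OPTIMALITY

### 5.1 Worst-Case Inputs

**THEOREM 5.1.** *The following hold already for fully supported matrices.*

*(a) For every $D\ge2$, no completion method satisfies the guarantee (3) with $>$ replaced by $\ge$.*

*(b) No method that commutes with taking entrywise reciprocals satisfies the guarantee (3). This includes every method that is linear in $\ln A$.*

PROOF. In both examples, we add a product $z$ rated by everyone and at least one *newcomer* who rates only $z$. This gives full support.

(a) Take Condorcet's example $A(u,a)=1+((u+a)\bmod D)$, with $D$ users and $D$ products, and add $D$ newcomers. The original products form one cluster, since $z$ has no outgoing overlap arc to them. Each pair $(a,a+1)$, taken modulo $D$, satisfies (3) with equality. A newcomer's predictions cannot increase strictly around this cycle.

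(b) Such a method places $b$ above $a$ when all raters of $a$ rate $b$ higher. By taking reciprocals, it also places $b$ below $a$ when they all rate $b$ lower. Apart from $z$, let one user rate only $b_2<a_1<b_1$ and another rate only $b_1<a_2<b_2$. A newcomer's predictions would satisfy $a_1<b_1<a_2<b_2<a_1$. □

### 5.2 Individual Inputs

A method *enforces* a family of claims at $A$ if, on every rescaling of $A$, it honors all active claims of the family. By Theorems 3.8 and 3.9, CCA enforces $\mathcal C_i(q_i(A))$ on determining patterns. Its predictions have *product form*, meaning that they are exponentials of a separable array.

**THEOREM 5.2 (INSTANCE OPTIMALITY).** *Fix a determining pattern, and let $q$ range over $[1/2,1]$.*

*(a) If a UC method with predictions of product form enforces $\mathcal C_i(q)$ at $A$, then $q\ge q_i(A)$.*

*(b) For any set $J$ of modes, there is a UC method, computable in a number of operations polynomial in $N$, with the following property. For every $A$ and $q$, it enforces $\bigcup_{i\in J}\mathcal C_i(q)$ at $A$ whenever any UC method does.*

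PROOF. We first show that a UC method with output $A'$ enforces a family at $A$ if and only if
$$\ln A'(v,b)-\ln A'(v,a)\ge\theta(e)\tag{5}$$
for each of its claims $e=(a,b,S)$ and each $v$ in which the pair is open. The condition is sufficient because rescaling changes both sides equally. For necessity, divide slice $b$ by $\exp(t)$, where $t<\theta(e)$. The claim becomes active, so the original left side exceeds $t$. Now let $t\uparrow\theta(e)$.

(a) Every claim is open somewhere. By (5), the logarithms of the method's factors in mode $i$ form a potential for $\mathcal C_i(q)$. This family is therefore coherent.

(b) Form a digraph on the absent positions, with an arc from $(v,a)$ to $(v,b)$ of weight $\theta(e)$ for each inequality (5) of $\bigcup_{i\in J}\mathcal C_i(q)$. At $q=1$, CCA supplies a potential. Choose the least $q$ for which there is no positive cycle, and output $\exp(\Pi y)$, where $y$ is the array of Step 1 restricted to the absent positions.

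This method is UC by (1) and Lemma 3.5, and it satisfies (5). The computation in Theorem 4.3 applies on at most $N$ vertices. Any UC method that enforces the families at some value of $q$ gives a potential at that value, so our chosen value is no larger. □

### 5.3 Sampling and Randomization

Neither term in the low-rank guarantee can be substantially reduced.

**THEOREM 5.3.** *For every $r\ge2$, there are $c>0$ and positive $n\times n$ matrices of rank at most $r$, for $n$ a multiple of $2r$, with the following property. Reveal each entry independently with probability $1/4$. With probability tending to $1$, the result is fully supported and no completion respects all comparisons with*
$$\frac wh>1-\frac1r+c\sqrt{\frac{\ln N}{h}}.$$

The randomized guarantee is sharp at every rational level of support.

**THEOREM 5.4.** *Let $1\le w<n$ and $\varepsilon>0$. There is a fully supported matrix with the following property. For every random completion that almost surely has the consensus property of [1], there are products $a,b$ and a user $v$ who has rated neither, such that $R(a)=R(b)$ has size $n$, $|W(a,b)|=w$, and*
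$$\Pr[A'(v,b)>A'(v,a)]\le\frac wn+\varepsilon.$$

The proofs are in Appendices B and C.

## 6 DISCUSSION AND FUTURE WORK

Unit consistency is compatible with a much stronger admissibility criterion than unanimity on identical sets of raters. The obstructions in Theorems 5.1, 5.3, and 5.4 do not assume unit consistency, so imposing it costs nothing in the quotas or in the proportional guarantee.

Three limitations remain. Our guarantees concern order, and we make no claim about prediction error. Only the randomized correction is known to take linear time. Finally, Theorem 4.1 lets dishonest users choose their ratings but not which products they rate. Users who control both may raise $q_i(A)$, although Theorem 3.9(i) continues to hold. A version of the adaptive quota that confines such interference to the affected products would be valuable.

## APPENDICES

## A LOW-RANK CONSENSUS PROOF

We use Rado's centerpoint theorem [17]: for a finite measure on a real affine space of dimension $k$, there is a point such that every closed halfspace containing it has at least $1/(k+1)$ of the total mass.

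PROOF OF THEOREM 4.1. Put $q=1-(1-\eta)/r$, with $2r$ in place of $r$ in the noisy case. We construct a potential for $\mathcal C_i(q)$.

*Step 1: The potential.* Normalize each row $M(u,\cdot)$ with $u\notin T$ to have sum $1$, and give it mass $\pi_u^2$. These rows lie in an affine space of dimension at most $r-1$. A centerpoint $z$ lies in their convex hull, so it is positive. The halfspace $\{\xi:\xi_bz_a\le\xi_az_b\}$ contains $z$. Hence, for all $a\ne b$, the contexts
$$H_{ab}=\{u\notin T:M(u,b)/M(u,a)\le z_b/z_a\}$$
satisfy
$$\sum_{u\in H_{ab}}\pi_u^2\ge\frac{1-\eta}{r}\sum_u\pi_u^2.\tag{6}$$

*Step 2: Common raters.* Fix $a\ne b$. Let $Z_u$ indicate that $u\in R(a,b)$. Let $Y_u$ indicate that, in addition, either $u\in T$ or $A(u,b)/A(u,a)>z_b/z_a$. Put $h=\sum_uZ_u$ and $Y=\sum_uY_u$.

The pairs $(Y_u,Z_u)$ are independent, and $\mathbb EZ_u=p_ap_b\pi_u^2$. For $u\in H_{ab}$, we have $Y_u=0$ in the noiseless case. In the noisy case, $\mathbb EY_u\le\mathbb EZ_u/2$, because the noise at $(u,b)$ would have to exceed that at $(u,a)$. In both cases, (6) gives $\mathbb EY\le q\,\mathbb Eh$.

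For $\lambda>0$, put $\psi=\ln(1-q+qe^\lambda)$. Hoeffding's lemma gives $\psi\le q\lambda+\lambda^2/8$. By independence and $1+t\le e^t$,
$$\mathbb Ee^{\lambda Y-\psi h}\le\exp\Bigl(e^{-\psi}\bigl[(e^\lambda-1)\mathbb EY+\mathbb Eh\bigr]-\mathbb Eh\Bigr)\le1.$$
For a fixed integer $k\ge1$, take $\lambda=4\gamma/\sqrt k$. If $h=k$ and $Y>qk+\gamma\sqrt k$, then $\lambda Y-\psi h>2\gamma^2$. By Markov's inequality, this event has probability at most $e^{-2\gamma^2}=N^{-4}$.

There are at most $n_i^2$ pairs and $N/n_i$ values of $k$. Thus, except with probability at most $N^{-2}$,
$$Y\le qh+\gamma\sqrt h\quad\text{for every pair }a\ne b.\tag{7}$$

*Step 3: Decisive claims.* Let $X=2|R(a,b)|-|R(a)|$. Given that $(u,a)$ is known, context $u$ contributes $+1$ to $X$ with probability at most $1/4$, and otherwise contributes $-1$. Therefore
$$\Pr[X>0]\le\mathbb E\,3^{X/2}\le\prod_u\Bigl(1-\bigl(1-\tfrac{\sqrt3}{2}\bigr)\pi_up_a\Bigr)\le e^{-\mathbb E|R(a)|/8}\le N^{-4}.$$
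Except with probability at most $N^{-2}$, no overlap arc joins distinct slices, and so no claim is decisive.

*Step 4: Conclusion.* Assume that (7) holds and that no claim is decisive. If $e=(a,b,S)$ has $\theta(e)>\ln z_b-\ln z_a$, then $Y_u=1$ for all $u\in S$. By (7), its strength is at most $q$. Hence $\ln z$ is a potential for $\mathcal C_i(q)$, and $q_i(A)\le q$. □

## B SAMPLING LOWER BOUND

We use the following case of the moderate deviation principle [18, Theorem 3.7.1]. Let $\Sigma_t$ be a sum of $t$ i.i.d. bounded random vectors with mean zero and invertible covariance $C$. For each $\delta>0$, all coordinates of $\Sigma_t$ exceed $\delta\sqrt{t\ln t}$ with probability at least $t^{-K\delta^2-o(1)}$, where $K=\frac12\mathbf 1^{\mathsf T}C^{-1}\mathbf 1$.

PROOF OF THEOREM 5.3. Let $M(u,a)=1+((u+a)\bmod r)$. This matrix has only $r$ distinct rows. Put $t=n/r$, and divide the products into $t/2$ groups of $2r$ consecutive products. Write $a^+$ for the cyclic successor of $a$ within its group, and define
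$$X_a=|W(a,a^+)|-(1-1/r)|R(a,a^+)|.$$

Divide the users into $t$ blocks of $r$ consecutive users. In each block, exactly $r-1$ users prefer $a^+$ to $a$. For one group, the vector $(X_a)$ is therefore a sum of $t$ i.i.d. bounded vectors of mean zero, whose distribution depends only on $r$.

With positive probability, the only known entries of a block in this group are one user's ratings of $a$ and $a^+$. Since $2r\ge4$, the summand is then a nonzero multiple of the coordinate vector of $a$. This holds for every $a$, so the covariance is invertible.

Choose $\delta$ with $K\delta^2=1/2$. The $t/2$ groups are independent. With probability tending to $1$, some group therefore has $X_a>\delta\sqrt{t\ln t}$ for all its members. For large $n$ we have $\ln t\ge\frac13\ln N$. Since $h\le rt$, each pair $(a,a^+)$ in this group satisfies
$$\frac wh-\Bigl(1-\frac1r\Bigr)=\frac{X_a}{h}>\frac{\delta}{\sqrt{3r}}\sqrt{\frac{\ln N}{h}}.$$

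Except with probability at most $n(1-(3/4)^{2r})^n$, every group has a user who rated none of its products. That user's predictions cannot increase around the cycle. We may thus take $c=\delta/\sqrt{3r}$.

Finally, each position $(u,a)$ lies in the $n-1$ rectangles with opposite corners $(u+s,a+s)$, taken modulo $n$. Their other corners are disjoint, so full support fails with probability at most $n^2(63/64)^{n-1}$. □

## C RANDOMIZED LOWER BOUND

The argument follows the additivity principle of [11, 12]. Those works assume independence of irrelevant alternatives, which we avoid by using the product Ramsey theorem [19]. It states that, for fixed $n$ and $k$, a fixed number of colors, and sufficiently large $t$, the following holds. For any coloring of the products of $n$ two-element subsets of $[t]$, there are $k$-element sets $I_1,\dots,I_n$ such that all such products within $I_1\times\dots\times I_n$ have the same color.

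PROOF OF THEOREM 5.4. The products are the points of $[t]^n$, and user $j\in[n]$ gives product $\xi$ the rating $\xi_j$. Add one product rated by everyone and a user $v$ who rates nothing else. This matrix is fully supported. Put
$$p(\xi,\zeta)=\Pr[A'(v,\zeta)>A'(v,\xi)].$$
Say that $(\xi,\zeta)$ has *type* $S$ if $\zeta_j>\xi_j$ for $j\in S$ and $\zeta_j<\xi_j$ for $j\notin S$.

Each box has exactly one ordered pair of opposite corners of each type. With $\delta=\varepsilon/n$, color the box by the $2^n$ values $\lfloor p/\delta\rfloor$ on these pairs. If $t$ is large in terms of $n$ and $\varepsilon$, there is a subgrid of side $2n$ in which pairs of the same type have values of $p$ within $\delta$ of each other. Identify this subgrid with $[2n]^n$, preserving the order of each coordinate.

Let $a^j$ have coordinate $j$ equal to $3$ and all others equal to $1$. Let $b^j$ have coordinate $j$ equal to $2$ and all others equal to $4$. For $j\ne k$, all $n$ users prefer $b^k$ to $a^j$, so the predictions for $v$ almost surely do too.

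Let $E_j$ be the event that $a^j$ is predicted strictly above $b^j$. For $j\ne k$, the events $E_j$ and $E_k$ together would give the cycle $b^j<a^j<b^k<a^k<b^j$. Hence the numbers $\nu_j=p(b^j,a^j)$ have sum at most $1$. Choose a set $S$ of $w$ indices with $\sum_{j\in S}\nu_j\le w/n$, and note that $(b^j,a^j)$ has type $\{j\}$.

Start at $a=(n,\dots,n)$. For each $j\in S$ in turn, add $n$ to coordinate $j$ and subtract $1$ from all other coordinates. Call the final point $b$. Since $w<n$, this path stays in $[2n]^n$. Its step for $j$ has type $\{j\}$, and $(a,b)$ has type $S$, so $|W(a,b)|=w$.

If $b$ is predicted strictly above $a$, then the prediction increases at some step. Therefore
$$p(a,b)\le\sum_{j\in S}(\nu_j+\delta)\le\frac wn+\varepsilon.\qquad\square$$

## REFERENCES

[1] T. Nguyen and J. Uhlmann. 2023. Tensor completion with provable consistency and fairness guarantees for recommender systems. *ACM Trans. Recomm. Syst.* 1, 3, Article 15. arXiv:2204.01815.

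[2] T. Nguyen and J. Uhlmann. 2023. An admissible shift-consistent method for recommender systems. arXiv:2307.08857.

[3] T. Nguyen and J. Uhlmann. 2023. Imposing consistency properties on blackbox systems with applications to SVD-based recommender systems. arXiv:2307.08760.

[4] D. M. Pennock, E. Horvitz, and C. L. Giles. 2000. Social choice theory and recommender systems: Analysis of the axiomatic foundations of collaborative filtering. In *Proc. AAAI*.

[5] K. Nakamura. 1979. The vetoers in a simple game with ordinal preferences. *Int. J. Game Theory* 8.

[6] J. Greenberg. 1979. Consistent majority rules over compact sets of alternatives. *Econometrica* 47.

[7] A. Caplin and B. Nalebuff. 1988. On 64%-majority rule. *Econometrica* 56.

[8] A. Comăneci and M. Joswig. 2024. Tropical medians by transportation. *Math. Program.* 205.

[9] A. Comăneci. 2023. Tropical convexity in location problems. arXiv:2307.04465.

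[10] T. N. Tideman. 1987. Independence of clones as a criterion for voting rules. *Soc. Choice Welf.* 4.

[11] S. Barberà and H. Sonnenschein. 1978. Preference aggregation with randomized social orderings. *J. Econom. Theory* 18.

[12] A. McLennan. 1980. Randomized preference aggregation: Additivity of power and strategy proofness. *J. Econom. Theory* 22.

[13] Y. Okumura. 2024. Aggregating incomplete rankings. Preprint.

[14] Y. Allouah, R. Guerraoui, L.-N. Hoang, and O. Villemaud. 2024. Robust sparse voting. In *Proc. AISTATS*. arXiv:2202.08656.

[15] A. Schrijver. 2003. *Combinatorial Optimization*, Chapter 8. Springer.

[16] H. Hamaguchi and S. Tanigawa. 2024. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

[17] R. Rado. 1946. A theorem on general measure. *J. London Math. Soc.* 21.

[18] A. Dembo and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer.

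[19] R. L. Graham, B. L. Rothschild, and J. H. Spencer. 1990. *Ramsey Theory*, 2nd ed., Section 5.1. Wiley.
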